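# Eradication, coexistence, and an Airy law for nuisance algae under optimal sediment replenishment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka et al. proposed an impulse control model in which sediment supplied to a river at Poisson times allows floods to scour nuisance algae, and studied it numerically. We determine what the optimal control does to the algae population $Y$ in the long run, for compound Poisson floods and a per-capita growth rate that is largest at low density. For each discount rate $\delta$, outside a borderline range of growth rates, the stability of the algae-free state does not depend on the penalty on algae. For logistic growth and a linear penalty, we solve the limit $\delta\to0$ exactly in terms of a one-dimensional cost curve. Our main theorem allows general Lipschitz penalties and assumes that this curve is increasing and nondegenerate at the intrinsic growth rate. Above a critical penalty weight, the optimal control then holds the algae close to extinction without eradicating them. The stationary law of $\delta^{1/3}\log(1/Y)$ converges to a squared Airy density, and the normalized value has an explicit correction of order $\delta^{2/3}$. Neither limit depends on the penalty. We verify the assumption on an open range of growth rates for floods with a smooth positive density.

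## 1. Introduction

This paper identifies the long-run fate of a nuisance population that is controlled indirectly, through a sediment storage. We begin with the problem and earlier work, and then describe the results.

### 1.1 Problem background

Below a dam, floods carry little sediment and fail to scour benthic algae. Yoshioka et al. [1] modeled the remedy, artificial sediment supply, as a control problem for the storage and the algae population. They solved its Hamilton–Jacobi–Bellman (HJB) and Fokker–Planck (FP) equations when the algae are absent and the floods are uniform. The coupled problem was computed numerically, assuming that the population law has no atom on the boundary.

The question behind the model therefore remained open. Does optimal replenishment eradicate the algae? If it does not, how much is left, and at what cost?

### 1.2 Mathematical background

Long-run sediment replenishment was later analyzed without the algae [2, 3]. Whether to eradicate a pest or live with it is a classical question in bioeconomics [4]. For directly harvested diffusion populations, long-run and vanishing-discount problems are treated in [5, 6]. For uncontrolled populations, persistence is governed by the growth rate at low density [7].

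Several of our ingredients have precedents in other fields. Queues with smooth convex control costs show a square-root tradeoff between cost and delay [8] and a cube-root scale [9]. The squared Airy density is the stationary law of the Ferrari–Spohn diffusion, which describes area-tilted walks above a wall [10, 11]. Phase transitions in ergodic control with a decaying potential were studied by Ichihara [12, 13]. We also use perturbed test functions [14].

Here the decision-maker does not choose the drift of the population. The control acts discontinuously on a second variable, and the effective potential can change sign. We know of no earlier Airy law for an optimally controlled population.

### 1.3 Objectives and contributions

We prove three theorems for the coupled model, under the standing assumptions of Section 2.

**Theorem 1** gives a criterion for extinction or persistence under optimal control, apart from a borderline range. The criterion does not involve the penalty on algae.

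**Theorem 2** solves the vanishing-discount problem for logistic growth, a linear penalty, and any flood-size law. Besides coexistence and eradication there is a critical regime, in which the optimal removal rate equals the intrinsic growth rate. This regime occupies an open set of parameters.

**Theorem 3**, the main result, resolves the critical regime for general growth laws and penalties under a nondegeneracy condition (R). It gives a sharp transition in the penalty weight. Above the transition, it gives the second-order term of the value and the limiting stationary law of every optimal feedback.

Section 2 sets up the model and Section 3 states the theorems. Section 4 verifies (R) for concrete floods, and Section 5 concludes. The proofs are in the Appendices.

## 2. Mathematical model

### 2.1 System dynamics

The storage $X$ and the population $Y$ take values in $[0,1]$. Floods are the jumps of a compound Poisson process $L$ whose Lévy measure $\nu$ on $(0,\infty)$ has mass $\lambda\in(0,\infty)$. A flood of size $z$ sends $(x,y)$ to $(x',ye^{-\Delta})$, where
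$$x'=(x-z)^+,\qquad \Delta=\xi\min\{x,z\},\qquad \xi>0. \tag{1}$$
Between floods, $dY=f(Y)\,dt$. We assume
$$f\in C^2[0,1],\quad f(0)=f(1)=0,\quad 0<f(y)\le Gy\ \text{ on }(0,1),\quad G=f'(0). \tag{2}$$

Observations form an independent Poisson process of rate $\Lambda>0$. At an observation the storage may be refilled to $1$ at the cost $c(1-x)+d$, with $c,d>0$. A control is a predictable process $a_t\in[0,1]$, the probability of refilling if an observation occurs at time $t$.

For $Y>0$, set $U=\log(1/Y)$ and $w(u)=G-e^uf(e^{-u})$, so that $0\le w\le Ce^{-u}$. Functions of $y$ are also read as functions of $u$. The generators of $X$ and $(X,U)$ are
$$\mathcal G^a\psi=\int\{\psi(x')-\psi(x)\}\nu(dz)+\Lambda a\{\psi(1)-\psi(x)\}, \tag{3}$$
$$\mathcal L^a\Psi=-(G-w)\partial_u\Psi+\int\{\Psi(x',u+\Delta)-\Psi(x,u)\}\nu(dz)+\Lambda a\{\Psi(1,u)-\Psi(x,u)\}. \tag{4}$$
With the removal rate $m(x)=\int\Delta\,\nu(dz)$, we have
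$$\mathcal L^au=m-G+w. \tag{5}$$

A *test function* is a Borel function that, on bounded sets, is bounded and uniformly Lipschitz along the growth flow. Its derivative along the flow exists at almost every time, and inequalities for $\mathcal L^a\Psi$ are read in this sense. Dynkin's formula holds up to exit times from bounded sets. It holds without stopping if $\Psi$ and $\mathcal L^a\Psi$ grow at most exponentially, because $U_t-U_0$ is at most $\xi$ times the number of floods. The letter $C$ denotes constants that may change between occurrences.

### 2.2 Hamilton–Jacobi–Bellman equation

Let $S$ be Lipschitz and nondecreasing on $[0,1]$, with $S(0)=0<S(1)$, and let $\beta>0$ be its weight. Put $\ell(x,a)=\mathbf 1_{\{x=0\}}+\Lambda a\{c(1-x)+d\}$. The value function is
$$\Phi_\delta(x,y)=\inf_a\mathbb E^{x,y}\int_0^\infty e^{-\delta t}\{\ell(X_t,a_t)+\beta S(Y_t)\}\,dt. \tag{6}$$
We write $\bar\Phi_\delta=\Phi_\delta(0,1)$.

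***Proposition 1.*** *The function $\Phi_\delta$ is nonincreasing in $x$, nondecreasing in $y$, and continuous in $y$ uniformly in $x$. It solves*
$$\delta\Phi_\delta=\min_{a\in[0,1]}\{\mathcal L^a\Phi_\delta+\ell\}+\beta S, \tag{7}$$
*with $\mathcal G^a$ in place of $\mathcal L^a$ on $y=0$. Every Borel minimizer $a(x,y)$ is optimal. Moreover, $\bar\Phi_\delta-\Phi_\delta\le C_n$ on $\{u\le n\}$, with $C_n$ independent of $\delta$.*

We call these minimizers *optimal feedbacks*. One of them takes only the values $0$ and $1$, so (6) agrees with the value under discrete observation defined in [1].

### 2.3 Sediment problem with a price on algae removal

A *sediment feedback* is a Borel map $\alpha:[0,1]\to[0,1]$, used as $a=\alpha(X)$. It ignores the algae. Define a finite measure on $[0,1]$ by
$$\bar\pi(B)=\mathbf 1_B(0)+\Lambda\int_0^\infty\mathbb P(1-L_t\in B\setminus\{0\})\,dt. \tag{8}$$

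***Proposition 2.*** *Each sediment feedback has a unique invariant law $\pi_\alpha$, and $\pi_\alpha\le\bar\pi$. Let $e(x,a)$ be bounded, Borel, and affine in $a$. Let $\mathcal A(x)\subset[0,1]$ be closed intervals with Borel endpoints. There is a unique bounded Borel $\psi$ with $\psi(0)=0$ for which the left side of*
$$\min_{a\in\mathcal A(x)}\{\mathcal G^a\psi+e\}=\min_{\alpha\in\mathcal A}\pi_\alpha(e) \tag{9}$$
*is constant. It satisfies (9) and $\|\psi\|_\infty\le C\|e\|_\infty$. Here $\pi_\alpha(e)=\int e(x,\alpha(x))\pi_\alpha(dx)$. The same holds with maxima.*

**Propositions 1 and 2** are proved in **Appendix A**.

Now reward removal at a price $p\in\mathbb R$. **Proposition 2** gives a function $h_p$ with $h_p(0)=0$ and
$$\min_a\{\mathcal G^ah_p+\ell-pm\}=H(p):=\min_\alpha\pi_\alpha(\ell-pm). \tag{10}$$
Set $D_p(x)=h_p(x)-h_p(1)-c(1-x)-d$. The feedback $\alpha_p=\mathbf 1_{\{D_p>0\}}$ attains the minimum, and the regret of an action $a$ is
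$$r_p(x,a):=\mathcal G^ah_p+\ell-pm-H(p)=\Lambda|D_p(x)|\,|a-\alpha_p(x)|. \tag{11}$$

The pairs $(\pi_\alpha(m),\pi_\alpha(\ell))$ form a convex set. Indeed, $\pi=t\pi_\alpha+(1-t)\pi_{\alpha'}$ is invariant for the feedback $d\{t\alpha\pi_\alpha+(1-t)\alpha'\pi_{\alpha'}\}/d\pi$. The lower boundary of the closure of this set is the *cost curve* $\mathcal C(j)$, $0\le j\le\bar j$. By coupling, $\bar j$ is the removal rate of $\alpha\equiv1$. We have
$$H(p)=\min_j\{\mathcal C(j)-pj\},\qquad \mathcal C(j)=\sup_p\{H(p)+pj\}. \tag{12}$$

Equations (5) and (11) link this problem to the coupled one:
$$\mathcal L^a(h_p-pu)+\ell+\beta S=H(p)+pG+r_p+\beta S-pw. \tag{13}$$
For a control started with $U_0=u_0$, let $\mu=\delta\int_0^\infty e^{-\delta t}\mathbb P((X_t,U_t,a_t)\in\cdot)\,dt$ be its discounted occupation measure. Dynkin's formula turns (13) into
$$\int(\ell+\beta S)\,d\mu=H(p)+pG+\int(r_p+\beta S-pw+\delta pu)\,d\mu-\delta pu_0+O(\delta). \tag{14}$$
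Thus discounting acts as a small holding cost $\delta pu$ on a scarce population.

## 3. Mathematical analysis

### 3.1 Extinction and persistence at a fixed discount rate

Let $j_\delta^-$ and $j_\delta^+$ be the least and greatest values of $\pi_\alpha(m)$ over the minimizers $\alpha$ of (7) on $y=0$. They do not depend on $f$, $S$, or $\beta$.

***Theorem 1.*** *Fix $\delta>0$ and an optimal feedback. There are $b,C>0$ such that the following hold for every initial state with $y>0$.*

*(i) If $G<j_\delta^-$, then $Y_t\to0$ exponentially fast with probability at least $1-Cy^b$. The probability is one if also $\delta\bar\Phi_\delta<1$.*

*(ii) If $G>j_\delta^+$, then $\limsup_{t\to\infty}\mathbb E Y_t^{-b}\le C$. If also $\delta\bar\Phi_\delta<1+\beta S(1)$, there is exactly one stationary law without mass on $y=0$, and it integrates $y^{-b}$.*

The proof is in **Appendix B**. The extra condition in (ii) says that never refilling is not optimal from $(0,1)$. When $G>j_\delta^+$, no finite penalty makes eradication optimal.

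### 3.2 Exact solution of the long-run problem

Let $\bar y_\delta$ be any limit point of $T^{-1}\int_0^T\mathbb EY_t\,dt$ as $T\to\infty$, under an optimal feedback with $Y_0>0$.

***Theorem 2.*** *Let $f(y)=Gy(1-y)$ and $S(y)=y$. For every $x$ and every $y>0$,*
$$\lim_{\delta\to0}\delta\Phi_\delta(x,y)=\rho:=\min_{0\le j\le\bar j}\{\mathcal C(j)+\beta(1-j/G)^+\}=\max_{0\le p\le\beta/G}\{H(p)+pG\}. \tag{15}$$
*Sediment feedbacks achieve long-run average costs arbitrarily close to $\rho$. If the minimizer $j_*$ in (15) is unique, then $\bar y_\delta\to(1-j_*/G)^+$.*

The proof is in **Appendix C**. Suppose that $G<\bar j$ and that $\mathcal C$ is differentiable at $G$. The minimizers in (15) then fall into three regimes.

| Condition | Removal rate | Regime |
|---|---|---|
| $\mathcal C'(G)<0$ | $j_*>G$ | eradication |
| $0<\mathcal C'(G)<\beta/G$ | $j_*=G$ | critical |
| $\mathcal C'(G)>\beta/G$ | $j_*<G$ | coexistence |

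### 3.3 The critical regime

We return to general $f$ and $S$.

**Condition (R).** There are $p_*>0$ and $\kappa>0$ such that

- (R1) $\bar\pi(D_{p_*}=0)=0$;
- (R2) $K(q):=H(p_*+q)-H(p_*)+Gq=-\frac\kappa2q^2+o(q^2)$ as $q\to0$.

Condition (R1) excludes ties in the one-dimensional problem. By (12), condition (R2) says that $\mathcal C$ has slope $p_*$ and second derivative $1/\kappa$ at $G$.

A star denotes evaluation at $p_*$, and $\pi_*=\pi_{\alpha_*}$. Put $\rho_*=H(p_*)+p_*G=\mathcal C(G)$. Since $H(p)\le\pi_*(\ell-pm)$ with equality at $p_*$, we have $\pi_*(m)=G$. Let $\chi$ solve $\mathcal G^{\alpha_*}\chi+m=G$ with $\chi(0)=0$. The asymptotic variance of cumulative removal is
$$\sigma^2=\pi_*\Big(\int\{\Delta+\chi(x')-\chi(x)\}^2\nu(dz)+\Lambda\alpha_*\{\chi(1)-\chi(x)\}^2\Big). \tag{16}$$
It is positive, since $\sigma=0$ would give $\mathcal G^{\alpha_*}\chi+m=0$ $\pi_*$-almost everywhere.

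Let $-a_1=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and set
$$E_*=a_1\Big(\frac{\sigma^4p_*^2}{2\kappa}\Big)^{1/3},\qquad \varphi(s)\propto\mathrm{Ai}\Big(\Big(\frac{2\kappa p_*}{\sigma^4}\Big)^{1/3}s-a_1\Big),\qquad \int_0^\infty\varphi^2=1. \tag{17}$$
The positive function $\varphi$ is the Dirichlet ground state of $-\frac{\sigma^4}{2\kappa}\partial_s^2+p_*s$ on $(0,\infty)$. Hence
$$\frac{\sigma^4}{2\kappa}\int g'^2+p_*\int sg^2\ge E_* \tag{18}$$
for nonnegative $g\in H_0^1(0,\infty)$ with $\int g^2=1$, and equality holds only for $g=\varphi$.

***Theorem 3.*** *Assume (R). There is $\beta_c\in(0,\infty)$ with the following properties as $\delta\to0$.*

*(i) If $\beta<\beta_c$, then $\limsup\delta\bar\Phi_\delta<\rho_*$ and $\liminf\bar y_\delta>0$.*

*(ii) If $\beta>\beta_c$, then for each $M>0$, uniformly in $x$ and in $\log(1/y)\le M\delta^{-1/3}$,*
$$\delta\Phi_\delta(x,y)=\rho_*+E_*\delta^{2/3}-p_*\delta\log(1/y)+o(\delta^{2/3}). \tag{19}$$
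*For small $\delta$, every optimal feedback has exactly one stationary law without mass on $y=0$. Under this law, $\delta^{1/3}\log(1/Y)$ converges in distribution to $\varphi(s)^2ds$.*

*In the setting of **Theorem 2**, $\beta_c=Gp_*$.*

The proof occupies **Appendices D–F**. In (ii) the algae survive at the level $\exp(-s\delta^{-1/3})$, with $s$ random and of order one. Neither $E_*$ nor $\varphi$ depends on $\beta$ or $S$, and they depend on $f$ only through $G$.

***Remark 1.*** The proof also gives an explicit policy for case (ii). Put $\epsilon=\delta^{1/3}$, fix $\eta\in(0,1)$, and take $R$ large. Until $U$ exceeds $\epsilon^{-2}$, use $\alpha_{p(U)}(X)$ with the price
$$p(u)=p_*+(1+\eta)\,\epsilon\,\frac{\sigma^2}{\kappa}\,\frac{\varphi'}{\varphi}\big(\epsilon(u+R)\big). \tag{20}$$
This attains (19) up to $O(\eta)\delta^{2/3}$.

## 4. Application

The next two propositions are proved in **Appendix G**. The first covers the uniform and truncated exponential laws on $(0,1)$ used in [1].

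***Proposition 3.*** *Suppose that, on $(0,1)$, $\nu$ has a density extending to a positive $C^1$ function on $[0,1]$. Then there is $j_1<\bar j$ such that (R) holds for every $G\in(j_1,\bar j)$.*

***Proposition 4.*** *Let $\nu(dz)=\lambda\vartheta e^{-\vartheta z}dz$ and $k=\vartheta\Lambda/(\lambda+\Lambda)$. For $0<\bar x<1$, set*
$$J(\bar x)=\xi\,\frac{1-\bar x+(1-e^{-k\bar x})/k}{1/\Lambda+\{1+\vartheta(1-\bar x)\}/\lambda},\qquad P(\bar x)=\frac1\xi\Big(c-\frac{\vartheta}{\lambda+\Lambda}+\frac{de^{k\bar x}}{1-\bar x}\Big). \tag{21}$$
*If $G=J(\bar x)$ and $P(\bar x)>0$, then (R) holds with $p_*=P(\bar x)$, $\kappa=J'(\bar x)/P'(\bar x)$, and $\alpha_*=\mathbf 1_{[0,\bar x)}$.*

For example, let $\lambda=\Lambda=1$, $\vartheta=2$, and $c+d\ge1$. Then **Theorem 3** applies whenever $1/4<G/\xi<(1-e^{-1})/2$.

The calibration in [1] has $G=0.4$, $\xi=16.8$, $\lambda=1$, and mean flood size at most $1/50$. Then $m\le0.336<G$, so the algae coexist with any control. By (5), their long-run mean cannot be brought below $0.16$. At that growth rate, the other regimes require larger or more frequent floods.

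## 5. Conclusions

The one-dimensional sediment problem governs the long-run behavior of the coupled model. If replenishment for its own sake removes algae more slowly than they grow, no penalty leads to eradication. Under (R), a large penalty and a small discount rate lead instead to the Airy law.

We have not treated the range $j_\delta^-\le G\le j_\delta^+$, the point $\beta=\beta_c$, or floods of infinite activity. The second-order term also remains open when (R) fails, for instance when $\mathcal C$ is affine near $G$.

## Appendices

### Appendix A: Proofs of Propositions 1 and 2

**Proposition 1.** Let $y_t$ be the growth flow from $y$. Consider the map $\Phi\mapsto\int_0^\infty e^{-(\delta+\lambda+\Lambda)t}F(x,y_t)\,dt$, where
$$F=\mathbf 1_{\{x=0\}}+\beta S+\int\Phi(x',ye^{-\Delta})\nu(dz)+\Lambda\min\{\Phi(x,y),\,\Phi(1,y)+c(1-x)+d\}.$$
It is a contraction on bounded Borel functions, and it preserves the stated monotonicity and continuity. Its fixed point is $C^1$ along the flow and solves (7). Dynkin's formula shows that the fixed point is at most the cost of any control, with equality for a minimizing feedback.

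For the last claim, start at $(0,1)$ and always refill until $X=1$ and $U\ge n$. Choose $N$ with $N\xi\ge n+G$. With a fixed positive probability, a unit time interval contains $N$ rounds of an observation followed by floods of total size at least $1$, and then a final observation. The waiting time therefore has finite mean. Hence $\bar\Phi_\delta\le C_n+\Phi_\delta(1,e^{-n})$, and monotonicity gives the claim. ∎

**Proposition 2.** We use the standard span contraction [15]. Put $P^a=I+\mathcal G^a/(\lambda+\Lambda)$. For some $n$, the total size of $n$ floods is at least $1$ with positive probability. Thus every product $P^{\alpha_1}\cdots P^{\alpha_n}$ gives mass at least $q_0>0$ to $0$, from every state. This yields a unique $\pi_\alpha$ and a uniform bound on the mean hitting time $T_0$ of $0$.

Let $\mathcal T\psi=\min_{a\in\mathcal A(x)}\{P^a\psi+e/(\lambda+\Lambda)\}$. Since $P^a$ is affine in $a$, we have $\mathcal T\psi-\mathcal T\psi'=P^\alpha(\psi-\psi')$ for some feedback $\alpha$. So $\mathcal T^n$ contracts oscillations by the factor $1-q_0$. Therefore $\mathcal T$ has a unique fixed point modulo constants, with oscillation at most $C\|e\|_\infty$. Integration against $\pi_\alpha$ identifies the constant in (9).

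Finally, let $B\subset(0,1]$. If $X_t\in B$, then either $L_t<1$, or $1-(L_t-L_s)\in B$ for some observation time $s\le t$. Bounding the latter probability by the expected number of such $s$, and letting $t\to\infty$, gives $\pi_\alpha(B)\le\bar\pi(B)$. ∎

### Appendix B: Proof of Theorem 1

Let $D(x,y)=\Phi_\delta(x,y)-\Phi_\delta(1,y)-c(1-x)-d$. Let $\mathcal A(x)$ be the set of minimizers in (7) at $y=0$, and put $B=\{0<|D(\cdot,0)|\le\theta\}$. Then $\bar\pi(B)\to0$ as $\theta\to0$. Since $D(\cdot,y)\to D(\cdot,0)$ uniformly, for small $y$ the optimal action lies in $\mathcal A(x)$ whenever $x\notin B$.

**(ii)** By **Proposition 2**, there are bounded $\psi_1,\psi_2$ such that
$$\mathcal G^a\psi_1+m\le j_\delta^+\quad(a\in\mathcal A(x)),\qquad \mathcal G^a\psi_2+\mathbf 1_B\le\bar\pi(B)\quad(a\in[0,1]).$$
Set $W=u+\psi_1+C\psi_2$, with $C$ large and independent of $\theta$. For large $u$, the optimal action satisfies
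$$\mathcal L^aW\le j_\delta^+-G+C\bar\pi(B)+w.$$
For small $\theta$ and large $u$, the right side is below a negative constant. Since $W$ has bounded jumps, for small $b>0$ there is $c_0>0$ with
$$\mathcal L^ae^{bW}\le-c_0e^{bW}+C. \tag{22}$$
This gives the moment bound.

If $\delta\bar\Phi_\delta<1+\beta S(1)$, then $a=0$ is not a minimizer at $(0,1)$. By continuity, the feedback refills at $(0,y)$ for all $y$ near $1$. From any state with $u\le n$, the following sequence takes a bounded time and has probability bounded below.

1. Floods empty the storage, and no observation occurs until $Y$ is near $1$.
2. One observation refills the storage.
3. Floods empty it within time $\xi/(2G)$, so that $U\ge\xi/2$.
4. No observation occurs until $U=\xi/4$.

Together with (22), this shows that the point $(x,u)=(0,\xi/4)$ has finite mean hitting and return times. The process regenerates there, which gives existence and uniqueness of the stationary law. Its moment bound follows by truncation.

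**(i)** The same construction with minima gives $W=u+O(1)$ with $\mathcal L^aW\ge c_0>0$ for $u\ge u_1$. For small $b$, the process $e^{-bW}$ is a supermartingale until $U$ enters $[0,u_1]$. So this happens with probability at most $Cy^b$. If it never happens, the martingale law of large numbers gives $\liminf U_t/t\ge c_0$.

If $a=0$ is a minimizer at some $(0,y)$, then (7) and monotonicity in $y$ give $\delta\Phi_\delta(0,y)\ge1$. So $\delta\bar\Phi_\delta<1$ implies that an empty storage is always refilled. As in **Appendix A**, $U$ then exceeds any given level in unit time with probability bounded below. The probability of exponential extinction is thus bounded below over all states. By Lévy's zero–one law it equals one. ∎

### Appendix C: Proof of Theorem 2

The two expressions for $\rho$ agree by (12) and the minimax theorem. Here $w=Gy$, so $\beta S-pw\ge0$ for $0\le p\le\beta/G$. Equation (14) then gives $\liminf\delta\Phi_\delta\ge\rho$.

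Next use a sediment feedback $\alpha$ with $j=\pi_\alpha(m)$. The sum $F_t$ of the jumps $\Delta$ up to time $t$ satisfies $F_t/t\to j$ almost surely, and
$$U_t=U_0+F_t-Gt+G\int_0^tY_s\,ds. \tag{23}$$
Thus $\liminf U_t/t\ge(j-G)^+$. Considering the last visit of $U$ to $[0,n]$ gives
$$U_t\le U_0+n+\xi+\sup_{s\le t}\{F_t-F_s-G(1-e^{-n})(t-s)\}.$$
Since $n$ is arbitrary, $U_t/t\to(j-G)^+$. By (23), the time average of $Y$ tends to $(1-j/G)^+$. The average cost is therefore $\pi_\alpha(\ell)+\beta(1-j/G)^+$. Its infimum over $\alpha$ is $\rho$, and the Abelian theorem completes (15).

For an optimal feedback, take times along which the expected time averages of $Y$, $m$, and $\ell$ converge to $\bar y_\delta$, $j$, and $l$. Dynkin's formula for $\Phi_\delta$, for every $h_p$, and for $u$ gives, respectively,
$$l+\beta\bar y_\delta\le\delta\bar\Phi_\delta,\qquad l\ge\mathcal C(j),\qquad \bar y_\delta\ge(1-j/G)^+.$$
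Since $\delta\bar\Phi_\delta\to\rho$, these force $j\to j_*$ and $\bar y_\delta\to(1-j_*/G)^+$. ∎

### Appendix D: Perturbed test functions

In **Appendices D–F** we assume (R) and write $r=r_{p_*}$ and $V_\beta=\beta S-p_*w$. Note that $|V_\beta|\le Ce^{-u}$. For a function $v(u)$, put
$$\mathcal Hv=K(-v')+\tfrac12\sigma^2v''+v'w.$$

***Lemma 1.*** *Given $A\ge1$ there is $C$, and given also $\eta>0$ there is $\theta>0$, with the following property. For $v\in C^3[0,\infty)$ and positive $\omega\in C^1[0,\infty)$, there are test functions $\Xi^\pm$ with $|\Xi^\pm-v|\le C(|v'|+|v''|+\omega)$. At every $u$ such that*
$$|v'|+\omega<\theta,\qquad |v''|\le A\omega(u),\qquad |v'''|+|\omega'|\le\theta\omega(u)\qquad\text{on }[u,u+\xi], \tag{24}$$
*they satisfy*
$$\mathcal L^a\Xi^-+r\ge\mathcal Hv-(\eta+Cw)\omega\quad\text{for all }a, \tag{25}$$
$$\mathcal L^a\Xi^++r\le\mathcal Hv+(\eta+Cw)\omega\quad\text{for }a=\alpha_{p_*-v'(u)}(x). \tag{26}$$
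*If $v$ and $\omega$ are constant near $[u,u+\xi]$, then (25) holds without $r$.*

**Proof.** *Step 1: dependence of $h_p$ on $p$.* Let $g=(h_{p'}-h_p)/(p'-p)$. Write $D_{p'}^+-D_p^+=\alpha(D_{p'}-D_p)$ with $\alpha(x)\in[0,1]$. Subtracting the equations (10) shows that $\mathcal G^\alpha g-m$ is constant. So $\|g\|_\infty\le C$ by **Proposition 2**.

Let $B=\{|D_*|\le\theta_1\}$. Let $p,p'$ lie within $\theta$ of $p_*$, where $\theta$ is small relative to $\theta_1$. Outside $B$ we then have $|D_p|\ge\theta_1/2$, and we may take $\alpha=\alpha_p=\alpha_*$. Hence $\mathcal G^{\alpha_*}(g+\chi)+e$ is constant for some $|e|\le C\mathbf 1_B$. Dynkin's formula up to $T_0$ gives
$$|g+\chi|\le Ce_1,\qquad e_1(x)=\pi_*(B)+\mathbb E^{x}_{\alpha_*}\int_0^{T_0}\mathbf 1_B(X_t)\,dt. \tag{27}$$

Put $e_2=\mathbf 1_B+e_1+\int e_1(x')\nu(dz)$. This function is uniformly bounded and decreases as $\theta_1\downarrow0$. By (R1) and stationarity, the limit of $e_1$ vanishes $\pi_*$-almost everywhere. So does that of $e_2$, because invariance gives $\pi_*(\int e_1(x')\nu(dz))\le(\lambda+\Lambda)\pi_*(e_1)$.

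Since $\pi_*(m)>0$, we have $\alpha_*(0)=1$ and hence $\pi_*(\{1\})>0$. For every $t$,
$$\pi_*\ge\pi_*(\{1\})e^{-\Lambda t}\,\mathbb P((1-L_t)^+\in\cdot).$$
Thus $\bar\pi\ll\pi_*$, and $\bar\pi(e_2)\to0$ as $\theta_1\to0$. This step did not use (R2) beyond $\pi_*(m)=G>0$.

*Step 2: correctors.* Set
$$\gamma(x)=\int\{\Delta^2+2\Delta\chi(x')\}\nu(dz)-2G\chi(x).$$
The integrand in (16) equals $\gamma+\mathcal G^{\alpha_*}(\chi^2)$, so $\pi_*(\gamma)=\sigma^2$. **Proposition 2** gives $\psi_1,\psi_2$, bounded independently of $\theta_1$, with
$$\mathcal G^{\alpha_*}\psi_1+\gamma/2=\sigma^2/2,\qquad \mathcal G^a\psi_2+e_2\le\bar\pi(e_2)\quad\text{for all }a.$$
With $p=p(u)=p_*-v'(u)$, define
$$\Xi=v+h_{p(u)}-h_*+v''\psi_1,\qquad \Xi^\pm=\Xi\pm C_1\omega\psi_2.$$

*Step 3: expansion.* By (5) and (11), the first-order terms of $\mathcal L^a\Xi$ are
$$v'(m-G+w)+\mathcal G^a(h_p-h_*)=r_p-r+K(-v')+v'w.$$
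Taylor's formula for $v$ contributes $\frac12v''\int\Delta^2\nu(dz)+O(\theta\omega)$. By (27), the dependence of $h_{p(u)}$ on $u$ contributes
$$v''\Big\{\int\Delta\chi(x')\nu(dz)-G\chi(x)\Big\}+O\big(\omega(e_2+w+\theta)\big).$$
The term $v''\psi_1$ contributes $\frac12v''(\sigma^2-\gamma)+O(\omega(|a-\alpha_*|+\theta))$. Altogether,
$$|\mathcal L^a\Xi+r-r_p-\mathcal Hv|\le C_2\omega\,(e_2+|a-\alpha_*|+w+\theta),$$
where $C_2$ does not depend on $\theta_1$ or $\theta$.

On $B$ we have $|a-\alpha_*|\le e_2$. Outside $B$ we have $\alpha_p=\alpha_*$, and for small $\theta$,
$$r_p\ge\tfrac12\Lambda\theta_1|a-\alpha_*|\ge C_2\omega|a-\alpha_*|.$$
Also $r_p=0$ for $a=\alpha_p$, and
$$\mathcal L^a(\omega\psi_2)\le\omega\{\bar\pi(e_2)-e_2+C\theta\}.$$
Take $C_1=2C_2$, then $\theta_1$ small, and then $\theta$ small. This proves (25) and (26). Where $v$ and $\omega$ are constant, $\mathcal L^a\Xi^-=-C_1\omega\,\mathcal G^a\psi_2\ge-\eta\omega$. ∎

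### Appendix E: Upper bound in Theorem 3

Put $\epsilon=\delta^{1/3}$. We prove the inequality "$\le$" in (19) for every $\beta$.

The function $Z=-(\sigma^2/\kappa)\log(\varphi/\max\varphi)$ is nonnegative and satisfies
$$\tfrac12\sigma^2Z''-\tfrac12\kappa Z'^2=E_*-p_*s. \tag{28}$$
As $s\to0$, we have $Z'\sim-\sigma^2/(\kappa s)$. As $s\to\infty$, $Z'$ is positive and of order $\sqrt s$. Hence (28) gives $|Z''|\le C(1+Z'^2)$ and $|Z'''|\le C(1+|Z'|^3)$.

Fix $\eta\in(0,1)$ and set
$$v(u)=(1+\eta)Z(\epsilon(u+R)),\qquad \omega=\epsilon^2+v'^2.$$
For $u\le\epsilon^{-2}+\xi$ and small $\epsilon$, we have
$$|v'|\le C(R^{-1}+\epsilon^{1/2}),\qquad |v''|\le C\omega,\qquad |v'''|+|\omega'|\le C\omega^{3/2}.$$
So (24) holds on $[0,\epsilon^{-2}]$, with a fixed $A$ and any prescribed $\theta$, once $R$ is large and $\epsilon$ is small. We work on this interval. By (28),
$$\tfrac12\sigma^2v''-\tfrac12\kappa v'^2\le(1+\eta)E_*\epsilon^2-\delta p_*u-\tfrac14\kappa\eta v'^2.$$
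The term $w(v'+C\omega)$ in (26) is nonpositive for $u\le3\log(1/\epsilon)$ and is $O(\epsilon^3)$ otherwise. Use (R2), and apply **Lemma 1** with an accuracy much smaller than $\eta$. Under the feedback (20), $\Xi=\Xi^+$ satisfies
$$\mathcal L^a\Xi+r\le\{(1+\eta)E_*+\eta\}\epsilon^2-\delta p_*u-\tfrac18\kappa\eta v'^2. \tag{29}$$

It remains to absorb $V_\beta$ and to handle the exit from the interval. The jumps of $\Xi$ are $O(\sqrt\omega)$. For small $b>0$, (29) therefore gives
$$\mathcal L^ae^{b\Xi}\le be^{b\Xi}\big(C\epsilon^2-\tfrac1{16}\kappa\eta v'^2\big)\le C_\eta\epsilon^2-\tfrac1{32}b\kappa\eta\,v'^2e^{b\Xi}.$$
The last inequality holds because $Z$ is bounded wherever $Z'$ is bounded.

On $u\le3\log(1/\epsilon)$, the product $v'^2e^{b\Xi}$ tends to infinity uniformly. Elsewhere, $V_\beta=O(\epsilon^3)$. Define
$$\Psi=h_*-p_*u+\Xi+(\eta/C_\eta)e^{b\Xi}.$$
Then $\Psi\ge-p_*u-C$. By (13) and the preceding bounds, for small $\epsilon$,
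$$\mathcal L^a\Psi-\delta\Psi+\ell+\beta S\le\hat\rho:=\rho_*+\{(1+\eta)E_*+3\eta\}\epsilon^2.$$

When $U$ first exceeds $\epsilon^{-2}$, the function $\Xi$ is of order $\epsilon^{-3/2}$. So $\Psi$ then exceeds the cost of any continuation, which is at most $C/\delta$. Since $\hat\rho\ge0$, Dynkin's formula bounds the cost of this policy by $\Psi+\hat\rho/\delta$.

For $\epsilon u\le M$ and $b$ small, $\Psi=-p_*u+O(\epsilon^{-1/2})$. Since $\eta$ is arbitrary, the upper bound follows. ∎

### Appendix F: Lower bound and completion of Theorem 3

Define
$$\beta_c=\inf\{\beta>0:\limsup_{\delta\to0}\delta\bar\Phi_\delta\ge\rho_*\}.$$
The value $\bar\Phi_\delta$ is nondecreasing in $\beta$. The feedback $\alpha_0$ gives $\limsup\delta\bar\Phi_\delta\le H(0)+\beta S(1)$. By (R2) and concavity, $K(q)<0$ for $q\ne0$, so $H(0)=\rho_*+K(-p_*)<\rho_*$. Hence $\beta_c>0$. In the setting of **Theorem 2**, (15) gives $\beta_c=Gp_*$.

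**F.1 A Hardy-type inequality**

Put $\omega_0=(1+u)^{-2}$.

***Lemma 2.*** *There are $b,c_0>0$ and a test function $\Gamma=-b\log(1+u)+O(1)$ such that, for all large $\beta_1$ and all $a$,*
$$\mathcal L^a\Gamma+r+V_{\beta_1}\ge c_0(r+\omega_0). \tag{30}$$

**Proof.** Apply (25) to $v=-\frac{\sigma^2}{2\kappa}\log(u+R)$ and $\omega=(u+R)^{-2}$, with $R$ large. Since $\frac12\sigma^2v''-\frac12\kappa v'^2=\frac{\sigma^4}{8\kappa}\omega$, there are $c_0\in(0,\frac12]$ and $C_3$ with
$$\mathcal L^a(\Xi^-/2)+r-p_*w\ge\tfrac12r+2c_0\omega_0-C_3w.$$
Choose $0<u_1<u_2$ such that $S\ge S(1)/2$ for $u\le u_1$ and $C_3w\le c_0\omega_0$ for $u\ge u_2$.

Let $\Gamma_0=(e^{N(u_2-u)}-1)^+$. Then $\mathcal L^a\Gamma_0=0$ for $u>u_2$, while for $u<u_2$,
$$\mathcal L^a\Gamma_0\ge\{(G-w)N-\lambda\}e^{N(u_2-u)}.$$
For large $N$ this exceeds $C_3G$ on $[u_1,u_2)$. On $[0,u_1]$, the bounded deficit is covered by $\beta_1S$. Take $\Gamma=\Xi^-/2+\Gamma_0$. ∎

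Since $\Gamma$ is bounded above, (30) and (14) give $\delta\bar\Phi_\delta\ge\rho_*-O(\delta)$ at the weight $\beta_1$. Hence $\beta_c<\infty$.

Now let $\beta<\beta_c$. Average (7) and (13) over time. Since $h_*-p_*u$ is bounded above and $r+V_\beta\ge-Cy$, we get $-C\bar y_\delta\le\delta\bar\Phi_\delta-\rho_*$. This proves (i).

**F.2 Localization**

From now on $\beta>\beta_c$. The next lemma shows that visits to high algae density bring no net gain, even though $V_\beta$ may be negative.

***Lemma 3.*** *There is $c_1>0$ such that, for each $n$, there are a bounded set $O\supset\{u\le n\}$ and a bounded test function $\hat\Gamma$ with*
$$\mathcal L^a\hat\Gamma+\mathbf 1_O(r+V_\beta)\ge c_1\mathbf 1_O(r+\omega_0)\quad\text{for all }a. \tag{31}$$

**Proof.** Fix $\beta'\in(\beta_c,\beta)$. Take $\delta_i\to0$ such that the value functions $\Phi_i$ at the weight $\beta'$ satisfy $\lim\delta_i\bar\Phi_i\ge\rho_*$. Set $\Theta_i=\Phi_i-\bar\Phi_i-h_*+p_*u$. By (7) and (13),
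$$\mathcal L^a\Theta_i+r+V_{\beta'}\ge\delta_i\Phi_i-\rho_*. \tag{32}$$
By **Proposition 1**, on each bounded set the right side is at least $-o(1)$, and $\Theta_i$ is bounded below uniformly in $i$.

We claim that there is $C_4$ such that
$$\limsup_i\ \sup_{x,\ u\le n'}\Theta_i<C_4\quad\text{for every }n'. \tag{33}$$
Apply (26) to $v=bu-(1+u)^{-1}$ and $\omega=(1+u)^{-3}$, with accuracy $\sigma^2/2$ and small $b>0$. Here $v''=-2\omega$ and $K(-v')\le K(-b)<0$. So there is $R$, independent of $b$, such that
$$\mathcal L^a\Xi^++r+|V_{\beta'}|\le K(-b)\quad\text{for }u\ge R.$$
Under this feedback, the entrance time $\tau$ of $U$ into $[0,R]$ therefore satisfies
$$\mathbb E\tau<\infty,\qquad \mathbb E\int_0^\tau(r+|V_{\beta'}|)\,dt\le bu+C.$$

Apply Dynkin's formula to (32) up to $\tau$. This is allowed because $\Theta_i$ has bounded jumps and a bounded derivative along the flow. We have $\Theta_i\le C$ on $\{u\le R\}$, so dominated convergence gives $\limsup_i\Theta_i(x,u)\le bu+C$. Let $b\to0$. Monotonicity gives $\Theta_i(x,u)\le\Theta_i(0,\lfloor u\rfloor)+C$, and (33) follows.

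Take $\beta_1>\beta$ in **Lemma 2** and write $\beta=(1-t)\beta'+t\beta_1$. Put $\Gamma_i=(1-t)\Theta_i+t\Gamma$ and $c_1=tc_0/2$. Make the following choices in order.

1. Choose $N$ such that $\Gamma_i>-N$ on $\{u\le n\}$ for all $i$.
2. Choose $n'>n$ such that $(1-t)C_4+t\Gamma<-N$ for $u\ge n'$.
3. Choose $i$ so large that $\Theta_i\le C_4$ for $u\le n'+\xi$, and that $\mathcal L^a\Gamma_i+r+V_\beta\ge c_1(r+\omega_0)$ for $u\le n'$.

The last choice is possible by (30), (32), and (33). Let $O=\{\Gamma_i>-N,\ u\le n'\}$. Set $\hat\Gamma=\Gamma_i$ on $O$ and $\hat\Gamma=-N$ elsewhere. For $u\le n'+\xi$ we have $\hat\Gamma=\max\{\Gamma_i,-N\}$. Hence $\mathcal L^a\hat\Gamma\ge\mathbf 1_O\mathcal L^a\Gamma_i$, which gives (31). ∎

**F.3 A Fisher information bound**

Let $\mu_\delta$ be one of the following: a discounted occupation measure with $\epsilon U_0\le M$, or a stationary law that integrates $u$. In both cases,
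$$\int\mathcal L^a\Psi\,d\mu_\delta\le O(\delta\log(1/\delta))=o(\epsilon^2) \tag{34}$$
for $\Psi=\Gamma$ and for the uniformly bounded test functions used below. Put
$$I_\delta=\epsilon^{-2}\int(r+V_\beta)\,d\mu_\delta.$$

***Lemma 4.*** *Suppose that $I_\delta$ is bounded above along a sequence $\delta\to0$. Then $\liminf I_\delta\ge0$. If the laws of $\epsilon u$ also converge weakly to a probability measure $\varpi$, then $\varpi=g^2ds$ with $0\le g\in H_0^1(0,\infty)$, and*
$$\liminf I_\delta\ge\frac{\sigma^4}{2\kappa}\int g'^2. \tag{35}$$

**Proof.** Let $N_\delta=\epsilon^{-2}\int(r+\omega_0)\,d\mu_\delta$, and let $N_\delta^O$ be the same integral restricted to $O$. For $u\ge n$ we have $|V_\beta|+S\le\eta_n\omega_0$, where $\eta_n\to0$. Integrating (31) and (30) gives
$$I_\delta\ge c_1N_\delta^O+\epsilon^{-2}\int_{O^c}r\,d\mu_\delta-\eta_nN_\delta-o(1), \tag{36}$$
$$c_0N_\delta\le I_\delta+CN_\delta^O+C\eta_nN_\delta+o(1).$$
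The constants do not depend on $n$. For large $n$ these inequalities imply $N_\delta\le CI_\delta+o(1)$. Thus $\liminf I_\delta\ge0$ and $N_\delta$ is bounded. In particular, $\int w\,d\mu_\delta=O(\epsilon^2)$.

Letting $\delta\to0$ and then $n\to\infty$ in (36) gives, for every $s_0>0$,
$$\liminf I_\delta\ge\liminf\epsilon^{-2}\int_{\{\epsilon u\ge s_0\}}r\,d\mu_\delta. \tag{37}$$

For $\zeta\in C_c^\infty(\mathbb R)$, apply (25) to $v(u)=\int_0^{\epsilon u}\zeta$ and $\omega=\epsilon^2$. Integrate, use (34) and (R2), and let $\delta\to0$ and then $\eta\to0$. The result is
$$\int\big(\tfrac12\sigma^2\zeta'-\tfrac12\kappa\zeta^2\big)\,d\varpi\le\liminf N_\delta. \tag{38}$$
Scaling $\zeta$ gives $(\int\zeta'\,d\varpi)^2\le C\int\zeta^2\,d\varpi$. A probability measure on $\mathbb R$ with this property has an absolutely continuous density with finite Fisher information [16, Theorem 4.2]. Hence $\varpi=g^2ds$ with $g\in H^1(\mathbb R)$. Since $g=0$ on $(-\infty,0)$, we have $g\in H_0^1(0,\infty)$.

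If $\zeta$ is supported in $(0,\infty)$, the last assertion of **Lemma 1** and (37) allow us to replace the right side of (38) by $\liminf I_\delta$. The left side equals
$$\int\big(-\sigma^2\zeta g'/g-\tfrac12\kappa\zeta^2\big)\,d\varpi.$$
Such $\zeta$ are dense in $L^2(\varpi)$, and maximizing over them gives (35). ∎

**F.4 Proof of Theorem 3 (ii)**

*The value.* Take any sequence $\delta\to0$ and initial states with $\epsilon u_\delta\le M$. Let $\mu_\delta$ be the optimal occupation measures. By (14),
$$\epsilon^{-2}(\delta\Phi_\delta-\rho_*+\delta p_*u_\delta)=I_\delta+p_*\int\epsilon u\,d\mu_\delta+O(\epsilon).$$
By **Appendix E**, this is at most $E_*+o(1)$. **Lemma 4** applies and shows that $\int\epsilon u\,d\mu_\delta$ is bounded, so the laws of $\epsilon u$ are tight. Along any convergent subsequence, (35) and (18) bound the lower limit by $E_*$. This proves (19).

*Existence of the stationary law.* Let $\alpha$ be a minimizer of (7) on $y=0$. Then
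$$\rho_*+p_*\{\pi_\alpha(m)-G\}\le\pi_\alpha(\ell)=\delta\pi_\alpha(\Phi_\delta(\cdot,0))\le H(0)+O(\delta).$$
Since $H(0)<\rho_*$, we have $j_\delta^+<G$ for small $\delta$. Never refilling at a weight $\beta'\in(\beta_c,\beta)$ shows that $\rho_*\le1+\beta'S(1)$. By (19), $\delta\bar\Phi_\delta<1+\beta S(1)$ for small $\delta$. **Theorem 1** (ii) now gives the unique stationary law, which we denote by $\mu_\delta$.

*Its limit.* By stationarity, (7), and (13), we have $I_\delta=\epsilon^{-2}\int(\delta\Phi_\delta-\rho_*)\,d\mu_\delta$. Since $\Phi_\delta$ is nonincreasing in $u$, (19) yields
$$I_\delta+p_*\int\min\{\epsilon u,M\}\,d\mu_\delta\le E_*+o(1)\quad\text{for every }M.$$
By **Lemma 4**, the laws of $\epsilon u$ are tight, and every limit $g^2ds$ satisfies
$$\frac{\sigma^4}{2\kappa}\int g'^2+p_*\int\min\{s,M\}g^2\le E_*.$$
Let $M\to\infty$. The equality case of (18) gives $g=\varphi$. ∎

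### Appendix G: Proofs of Propositions 3 and 4

Put $Q_p=\lambda D_p+\Lambda D_p^+$. Since $h_p=D_p-cx+\text{const}$, equation (10) is equivalent to
$$Q_p(x)=\int D_p(x')\nu(dz)+(c/\xi-p)m(x)+\mathbf 1_{\{x=0\}}-H(p),\qquad D_p(1)=-d. \tag{39}$$

**Proposition 3.** Let $\nu_0$ be the density, and let $p>c/\xi$. By (39), $Q_p$ is $C^1$ on $(0,1)$ and $D_p(0)>D_p(0+)$. Moreover,
$$Q_p'(x)=\int_0^xD_p'(y)\nu_0(x-y)\,dy-\{D_p(0)-D_p(0+)\}\nu_0(x)+(c/\xi-p)m'(x).$$
This is negative near $0$, and it would be negative at a first zero of $Q_p'$. Hence $Q_p'<0$.

The rate $j(p)=\pi_{\alpha_p}(m)$ tends to $\bar j$ as $p\to\infty$. By coupling, the feedbacks $0$ and $\mathbf 1_{\{0\}}$ have rates below $\bar j$. So for large $p$, $D_p$ has exactly one zero $\bar x=\bar x(p)\in(0,1)$. Since $\bar\pi$ has a positive density and no atoms on $(0,1)$, (R1) holds at $p$.

Apply Step 1 of **Lemma 1** at this $p$, with $G=j(p)$. It shows that $(D_{p+q}-D_p)/q\to\chi(1)-\chi$ boundedly, at $0$ and almost everywhere. By (39) at $x=0$, $H$ is differentiable at $p$, so $H'(p)=-j(p)$. By (39) again, $(Q_{p+q}-Q_p)/q$ converges uniformly on $(0,1)$ to the continuous function
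$$\dot Q=\int\{\chi(1)-\chi(x')\}\nu(dz)-m+j(p)=(\lambda+\Lambda\alpha_p)\{\chi(1)-\chi\}.$$

Let $T$ be an independent exponential time of rate $\Lambda$. For $x<\bar x$, the equation for $\chi$ gives
$$\Lambda\{\chi(1)-\chi(x)\}=j(p)-\mathbb E\,m((x-L_T)^+).$$
After each observation the storage is at least $\bar x$, and it equals $1$ with positive probability. Hence $j(p)>\mathbb E\,m((\bar x-L_T)^+)$, and so $\dot Q(\bar x)>0$. It follows that
$$\bar x'(p)=\dot Q(\bar x)/|Q_p'(\bar x)|>0.$$

Write $\pi=\pi_{\alpha_{p+q}}$. Integrating the equation for $\chi$ against $\pi$ gives
$$j(p+q)-j(p)=\Lambda\,\pi\big((\alpha_{p+q}-\alpha_p)\{\chi(1)-\chi\}\big). \tag{40}$$
The same identity for an arbitrary bounded function in place of $m$, together with $\pi\le\bar\pi$, shows that $\pi\to\pi_{\alpha_p}$ in total variation.

On $(0,1)$, the density of $\pi$ is $\iota_q/(\lambda+\Lambda\alpha_{p+q})$, where $\iota_q(x)=\int_{(x,1]}\nu_0(y-x)\pi(dy)$. These functions converge uniformly to the positive continuous function $\iota_0$. So (40) yields
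$$j'(p)=\frac{\Lambda\,\iota_0(\bar x)\,\dot Q(\bar x)\,\bar x'(p)}{\lambda(\lambda+\Lambda)}>0.$$
Thus (R2) holds for all large $p$, with $G=j(p)$ and $\kappa=j'(p)$. These values of $G$ fill an interval $(j_1,\bar j)$. ∎

**Proposition 4.** For exponential floods, apply $\partial_x+\vartheta$ to (39). When $D_p(0)>0$, (39) is equivalent to
$$Q_p'=-kQ_p^+-\{\vartheta H-\lambda(c-\xi p)\}\quad\text{on }(0,1),$$
$$\Lambda D_p(0)=1-H,\qquad Q_p(0+)=\lambda D_p(0)-H,\qquad Q_p(1)=-\lambda d.$$
Put $b=\lambda d/(1-\bar x)$. Take $Q_p=b(e^{k(\bar x-x)}-1)/k$ on $(0,\bar x]$ and $Q_p=b(\bar x-x)$ on $[\bar x,1]$. This solves the system with
$$H=\frac{\lambda-\Lambda Q_p(0+)}{\lambda+\Lambda}<1,\qquad p=P(\bar x).$$
By uniqueness, $\alpha_p=\mathbf 1_{[0,\bar x)}$, and (R1) holds.

A cycle between refills has mean length $T=1/\Lambda+\{1+\vartheta(1-\bar x)\}/\lambda$. The storage just before a refill is $(\bar x-e)^+$, where $e$ is exponential with rate $k$. The renewal–reward theorem therefore gives the removal rate $J(\bar x)$. Finally,
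$$J'(\bar x)=\frac{\xi\vartheta(1-\bar x)e^{-k\bar x}}{\lambda T^2}>0,\qquad P'(\bar x)>0,\qquad H'(P(\bar x))=-J(\bar x).$$
These give (R2) with $\kappa=J'/P'$. ∎

## References

[1] H. Yoshioka, M. Tsujimura, K. Hamagami, Y. Yaegashi, Y. Yoshioka, HJB and Fokker-Planck equations for river environmental management based on stochastic impulse control with discrete and random observation, arXiv:2009.00184.

[2] H. Yoshioka, M. Tsujimura, Y. Yaegashi, Analytical and numerical solutions to ergodic control problems arising in environmental management, arXiv:2012.14087.

[3] H. Yoshioka, M. Tsujimura, Hamilton–Jacobi–Bellman–Isaacs equation for rational inattention in the long-run management of river environments under uncertainty, arXiv:2107.12526.

[4] L. J. Olson, S. Roy, The economics of controlling a stochastic biological invasion, Am. J. Agric. Econ. 84 (2002).

[5] A. Hening, D. H. Nguyen, S. C. Ungureanu, T. K. Wong, Asymptotic harvesting of populations in random environments, arXiv:1710.01221.

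[6] L. H. R. Alvarez E., A. Hening, Optimal sustainable harvesting of populations in random environments, arXiv:1807.02464.

[7] M. Benaïm, Stochastic persistence, arXiv:1806.08450.

[8] R. A. Berry, R. G. Gallager, Communication over fading channels with delay constraints, IEEE Trans. Inf. Theory 48 (2002).

[9] J. Kim, R. S. Randhawa, The value of dynamic pricing in large queueing systems, Oper. Res. 66 (2018).

[10] P. L. Ferrari, H. Spohn, Constrained Brownian motion: fluctuations away from circular and parabolic barriers, Ann. Probab. 33 (2005).

[11] D. Ioffe, S. Shlosman, Y. Velenik, An invariance principle to Ferrari–Spohn diffusions, Commun. Math. Phys. 336 (2015).

[12] N. Ichihara, Criticality of viscous Hamilton–Jacobi equations and stochastic ergodic control, J. Math. Pures Appl. 100 (2013).

[13] N. Ichihara, Phase transitions for controlled Markov chains on infinite graphs, SIAM J. Control Optim. 54 (2016).

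[14] L. C. Evans, The perturbed test function method for viscosity solutions of nonlinear PDE, Proc. Roy. Soc. Edinburgh A 111 (1989).

[15] O. Hernández-Lerma, Adaptive Markov Control Processes, Springer, 1989.

[16] P. J. Huber, Robust Statistics, Wiley, 1981, Chapter 4.
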